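# A SHORT PROOF OF THE FINITE-SAMPLE GUARANTEES FOR DISAGREEMENT-ADAPTIVE SAFE POLICY UPDATING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Disagreement-adaptive safe policy updating (DiSPU) certifies a policy update through simultaneous confidence bounds on candidate–incumbent value differences. The existing proof of these bounds cites the empirical Bernstein inequality of Maurer and Pontil, which in turn rests on Bennett's inequality and a concentration theorem for the sample variance. We give a short proof that needs neither. We stop the polynomial $\prod_i(1+\gamma\xi_i)$ when it first reaches a threshold, show that its stopped value has mean at most one, and take logarithms. The population variance never appears. The argument proves the theorem in full and lowers its second-order constant from $14/3$ to $2$. We also derive the disagreement rate, the protected-subgroup lower bound, and the deployment guarantee with their original constants.

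## 1 INTRODUCTION

Before a learned policy replaces an incumbent, one would like evidence that no protected subgroup loses more than a tolerated amount. DiSPU (Anonymous, 2026) obtains this evidence by averaging paired doubly robust scores and subtracting a radius computed from their sample variance. We take its main theorem to be its Theorem 1, which says that these radii are valid simultaneously over all candidates and populations. The safety and regret guarantees follow from that theorem.

The difficulty is that the radius depends on the data. A Chernoff bound has a parameter that must be fixed in advance, while the radius corresponds to tuning that parameter to the observed variance. The standard remedy is to bound the mean in terms of the population variance, prove a second tail bound for the sample variance, and combine the two. The DiSPU paper delegates this work to Maurer & Pontil (2009). This leads to the following question:

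> *Can the DiSPU radius be justified from first principles, without estimating the population variance?*

It can. For the product $\prod_i(1+\gamma\xi_i)$, the parameter $\gamma$ may be chosen after seeing the data at no cost. This fact is due to Ming et al. (2026a). We show that it has a one-paragraph proof and that a second paragraph turns it into the required radius.

Our **contributions** are as follows. (i) We prove the maximal inequality for this product directly, by differentiating it. (ii) We deduce a closed-form empirical Bernstein inequality with optimal second-order constant, and hence the DiSPU theorem with a smaller radius. (iii) We give self-contained proofs of the other two DiSPU theorems. The only probability inequalities we use are Markov's inequality, the union bound and, for the lower bound, Cauchy–Schwarz.

## 2 RELATED WORK

**Empirical Bernstein inequalities.** Audibert et al. (2009) proved such an inequality for $[0,1]$-valued data with second-order constant $3$. Maurer & Pontil (2009) obtained $7/3$, which becomes $14L/3$ for data in $[-L,L]$. They combine Bennett's inequality with an entropy-method bound for self-bounding functions (Maurer, 2006). Peel et al. (2010) give a more direct argument of this type, applying Bernstein's inequality for U-statistics twice. However, each of these proofs controls the mean and the variance separately and then has to reconcile the two estimates.

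**Products optimized in hindsight.** Lemma 1 below is the bounded, mean-zero case of a conjecture of Wang & Zhao (2003) and Gaffke (2005). The closest work to ours is Ming et al. (2026a), who settled this conjecture in a stronger form. They show that the normalized elementary symmetric polynomials form a demi-supermartingale, extend Ville's inequality to such processes, and dominate the product by the largest polynomial. The conjecture also follows from Vlassis and Thomas's proof that Gaffke's test is valid (see Ming et al., 2026b). We borrow from Ming et al. (2026a) the idea that the indicator of not having stopped is monotone in the data, which goes back to Newman & Wright (1982). However, we apply it to the product itself, so the auxiliary process is not needed.

**From products to confidence radii.** Bounding the logarithm of a product below by a quadratic is standard in betting-based inference (Waudby-Smith & Ramdas, 2024). Orabona & Jun (2024) obtain time-uniform empirical Bernstein bounds this way, with an additional regret term. Our inequality (6) is also standard. It appears, for example, as Lemma B.7 of Gupta et al. (2026), and is related to the AM–GM refinement of Cartwright & Field (1978). To our knowledge, the direct proof of Lemma 1 and the closed form in Proposition 1 have not appeared before.

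## 3 PROBLEM SETUP

**Populations and policies.** We use the model of Anonymous (2026). The index set $\mathcal S=\{0\}\cup\mathcal H$ lists the overall population and the protected subgroups. For each $s\in\mathcal S$ there is an audit sample of $n_s\ge2$ i.i.d. triples $O=(X,A,Y)$ from $P_s$, with actions in a finite set. Samples for different $s$ may be dependent.

An incumbent $b=d_0$, deterministic candidates $d_1,\dots,d_M$, and regressions $\widehat m_s$ with values in $[-B,B]$ are determined independently of the audit data. We condition on the training data throughout, so these are fixed.

**Assumption 1 (Identification).** *Under each $P_s$, we have $Y=Y(A)$, and the potential outcomes $\{Y(a)\}$ are independent of $A$ given $X$. The propensities $e_s(a\mid x)$ are known and at least $\kappa>0$.*

**Assumption 2 (Boundedness).** *Under each $P_s$, $|Y(a)|\le B$ almost surely for every $a$.*

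**Scores and radii.** Put
$$D_{sj}=E_s[Y(d_j(X))-Y(b(X))],\qquad p_{sj}=P_s(d_j(X)\ne b(X)).$$
The paired score is
$$Z_{sj}=\widehat m_s(X,d_j(X))-\widehat m_s(X,b(X))+\frac{\mathbf 1\{A=d_j(X)\}-\mathbf 1\{A=b(X)\}}{e_s(A\mid X)}\,\{Y-\widehat m_s(X,A)\}.\tag{1}$$
Let $\widehat D_{sj}$ and $\widehat\sigma^2_{sj}$ be its sample mean and unbiased sample variance. For $\alpha\in(0,1)$, set $N=M|\mathcal S|$, $L=2B(1+\kappa^{-1})$, and $\ell_\alpha=\log(8N/\alpha)$. The DiSPU radius is $c_{s0}=0$ and
$$c_{sj}=\sqrt{\frac{2\widehat\sigma_{sj}^2\ell_\alpha}{n_s}}+\frac{14L\ell_\alpha}{3(n_s-1)},\qquad j\ge1.$$

**Deployment.** For $\theta$ in the probability simplex on $\{0,\dots,M\}$, write
$$D_s(\theta)=\sum_j\theta_jD_{sj},\qquad C_s(\theta)=\sum_j\theta_jc_{sj},\qquad \underline D_s(\theta)=\sum_j\theta_j(\widehat D_{sj}-c_{sj}).$$
Given tolerances $\Delta_s\ge0$, DiSPU returns a maximizer $\widehat\theta$ of $\underline D_0(\theta)$ subject to $\underline D_s(\theta)\ge-\Delta_s$ for all $s\in\mathcal H$. The oracle value $W^*$ is the optimum of the same program with $D_s$ in place of $\underline D_s$.

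## 4 CERTIFICATION BY A STOPPED PRODUCT

This section states the two steps of the argument. All proofs are in Appendix A. The first step says that Markov's bound for a product survives maximization over its parameter.

**Lemma 1 (Maximal inequality; Ming et al., 2026a).** *Let $\xi_1,\dots,\xi_n\ge-1$ be independent, bounded, and of mean zero. Put $Q(\gamma)=\prod_{i}(1+\gamma\xi_i)$. For every $k>1$,*
$$\Pr\Big(\max_{0\le\gamma\le1}Q(\gamma)\ge k\Big)\le\frac1k .$$

The reason is that a positive $\xi_i$ can only make $Q$ reach $k$ sooner, and a negative one can only make it reach $k$ later. Stopping at level $k$ therefore cannot raise the expected contribution of $\xi_i$. The second step takes logarithms and tunes $\gamma$ to the sample.

**Proposition 1 (Empirical Bernstein inequality).** *Let $T_1,\dots,T_n\ge0$ be independent and bounded, with common mean $\mu$. Put $\bar T=\frac1n\sum_iT_i$ and $v=\frac1n\sum_i(T_i-\bar T)^2$. For every $\ell>0$, with probability at least $1-e^{-\ell}$,*
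$$\bar T-\mu\le\sqrt{\frac{2v\ell}{n}}+\frac{\bar T\ell}{n}.\tag{2}$$

The coefficient $1$ of the last term cannot be replaced by any $c<1$. To see this, choose $t>0$ and $\mu\in(0,1)$ with $e^{-t}<\mu<1-ct$, which is possible for small $t$, and put $\ell=nt$. Bernoulli$(\mu)$ observations all equal $1$ with probability $\mu^n>e^{-\ell}$. On that event $v=0$ and $\bar T-\mu>c\bar T\ell/n$.

## 5 THEORETICAL ANALYSIS

We now recover the three DiSPU theorems, keeping their original numbering.

### 5.1 Simultaneous Confidence Bounds

Applying Proposition 1 to $L+Z_{sj}$ and $L-Z_{sj}$ gives the main theorem with room to spare.

**Theorem 1 (Simultaneous bounds).** *Let Assumptions 1–2 hold and fix the training data. Put $\ell'=\log(4N/\alpha)$, $c'_{s0}=0$, and*
$$c'_{sj}=\sqrt{\frac{2\widehat\sigma_{sj}^2\ell'}{n_s}}+\frac{2L\ell'}{n_s},\qquad j\ge1.$$
*With probability at least $1-\alpha/2$,*
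$$|\widehat D_{sj}-D_{sj}|\le c'_{sj}\le c_{sj}\qquad\text{for all }s\in\mathcal S,\ 0\le j\le M.\tag{3}$$

The outer inequality in (3) is Theorem 1 of Anonymous (2026). Their disagreement rate follows because the score vanishes wherever the two policies agree.

**Corollary 1 (Disagreement rate).** *Under the same conditions, with probability at least $1-\alpha$, both (3) and*
$$c_{sj}\le L\left(\sqrt{\frac{3p_{sj}\ell_\alpha}{n_s-1}}+\frac{7\ell_\alpha}{n_s-1}\right)$$
*hold for all $s$ and $j$.*

### 5.2 The Protected-Subgroup Lower Bound

The next theorem concerns a single candidate $d=d_1$ and a single subgroup $P_1=P_0(\cdot\mid G=1)$ with tolerance zero. As in the original construction, the two audit samples are drawn independently.

**Theorem 2 (Lower bound).** *Let $\alpha\le1/8$, $0<p\le1$, $np\ge1$, and $0<\Gamma\le p/16$. Put $\delta_n=\frac1{32}\sqrt{p/n}$. There are two models $\mathbb P_\pm$ satisfying Assumptions 1–2 with*
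$$p_{01}=p_{11}=p,\qquad D_{01}=\Gamma,\qquad D_{11}=\pm\delta_n,$$
*for which the following holds. Let a possibly randomized rule choose a candidate weight $\widehat\lambda\in[0,1]$ from $n$ observations of each population. If it meets the subgroup constraint with probability at least $1-\alpha$ in both models, then*
$$\mathbb P_+(\widehat\lambda=0)\ge\tfrac58,\qquad \mathbb E_+[W^*-\widehat\lambda D_{01}]\ge\tfrac58\Gamma.$$

We keep the two-point design of Anonymous (2026). One application of Cauchy–Schwarz replaces the Kullback–Leibler, Pinsker, and data-processing steps.

### 5.3 Safety and Deployment Value

The last theorem is a deterministic consequence of the first. We include the original argument for completeness.

**Theorem 3 (Safety and value).** *Whenever $|\widehat D_{sj}-D_{sj}|\le c_{sj}$ for all $s,j$, we have $D_0(\widehat\theta)\ge0$ and $D_s(\widehat\theta)\ge-\Delta_s$ for all $s\in\mathcal H$. Moreover,*
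$$D_0(\widehat\theta)\ge\max_\theta\big\{D_0(\theta)-2C_0(\theta):\ D_s(\theta)-2C_s(\theta)\ge-\Delta_s\ \ \forall s\in\mathcal H\big\}.$$

The proof applies equally if DiSPU is run with the smaller radii $c'_{sj}$.

## 6 COMPARISON OF PROOFS

Table 1 lists what each route needs once its citations are unfolded.

**Table 1: Routes to a variance-adaptive radius.**

| Route | Ingredients |
|---|---|
| Anonymous (2026), via Maurer & Pontil (2009) | Bennett's inequality; entropy-method concentration; a fourth-moment lemma; inversion of the variance tail; combination of the two bounds |
| Peel et al. (2010) | Hoeffding's representation of U-statistics; Bernstein's inequality, twice; inversion of the variance tail; combination of the two bounds |
| Via Ming et al. (2026a) | Symmetric polynomials; their demi-supermartingale property; a Ville-type inequality; domination of the product; then a step such as Appendix A.2 |
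| This paper | Product rule and Markov's inequality (A.1); a quadratic bound on the logarithm (A.2) |

Our proof of (2) has one exceptional event and no variance estimate, and its only optimization is $\inf_{w>0}\{tw+v/(2w)\}=\sqrt{2tv}$. It does not recover the separate confidence bounds for the variance that Maurer and Pontil obtain, nor the stronger symmetric-polynomial inequality of Ming et al. The DiSPU theorems need neither.

## 7 CONCLUSION

The DiSPU confidence bounds follow from stopping one polynomial and taking its logarithm. The argument cites no concentration theorem and gives a smaller radius under the same assumptions. It uses the independence of each observation from all the others, so it does not extend as written to adaptively collected audit data.

## A DETAILED PROOFS

### A.1 Proof of Lemma 1

*Proof.* Let $\tau$ be the first $\gamma\in[0,1]$ with $Q(\gamma)\ge k$, or $\tau=1$ if there is none. Let $Q_i\ge0$ be the product $Q$ with its $i$th factor omitted, and put
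$$I(\gamma)=\mathbf 1\Big\{\max_{[0,\gamma]}Q<k\Big\},\qquad I_i(\gamma)=\mathbf 1\Big\{\max_{[0,\gamma]}Q_i<k\Big\}.$$
If $\xi_i\ge0$, then $Q\ge Q_i$ on $[0,1]$, so $I\le I_i$. If $\xi_i\le0$, both inequalities reverse. In either case $\xi_iI\le\xi_iI_i$. Since $Q(0)=1$ and $Q'=\sum_i\xi_iQ_i$,
$$Q(\tau)=1+\int_0^1Q'I\,d\gamma\ \le\ 1+\sum_{i=1}^n\xi_i\int_0^1Q_iI_i\,d\gamma.\tag{4}$$
The $i$th integral on the right is bounded and independent of $\xi_i$, so $\mathbb E\,Q(\tau)\le1$. Finally, $Q(\tau)\ge0$ always, and $Q(\tau)\ge k$ whenever $\max_{[0,1]}Q\ge k$. Markov's inequality gives the claim. □

### A.2 Proof of Proposition 1

*Proof.* If $\mu=0$, all $T_i$ vanish almost surely and (2) holds. Otherwise apply Lemma 1 to $\xi_i=T_i/\mu-1$ with $k=e^\ell$. Write $t=\ell/n$ and $\gamma=\mu/(\mu+w)$. With probability at least $1-e^{-\ell}$,
$$\frac1n\sum_{i=1}^n\log\frac{T_i+w}{\mu+w}\le t\qquad\text{for every }w>0.\tag{5}$$
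For $x,a\ge w>0$, we have
$$\log\frac xa=\frac{x-a}{a}-\int_a^x\frac{y-a}{ay}\,dy\ \ge\ \frac{x-a}a-\frac{(x-a)^2}{2aw}.\tag{6}$$
Take $a=\bar T+w$ and average (6) over $x=T_i+w$. The linear terms cancel. Using also $\log z\ge1-1/z$, we obtain from (5)
$$t\ \ge\ \log\frac{a}{\mu+w}-\frac{v}{2aw}\ \ge\ \frac1a\Big(\bar T-\mu-\frac v{2w}\Big).$$
Thus $\bar T-\mu\le t\bar T+tw+v/(2w)$ for every $w>0$. Taking the infimum over $w$ gives (2). □

### A.3 Proof of Theorem 1

*Proof.* For $j=0$, all quantities in (3) are zero. Fix $s$ and $j\ge1$. By (1) and the assumptions, $|Z_{sj}|\le2B+2B/\kappa=L$. Assumption 1 also gives, for each action $a$,
$$E_s\Big[\widehat m_s(X,a)+\frac{\mathbf 1\{A=a\}}{e_s(a\mid X)}\{Y-\widehat m_s(X,a)\}\,\Big|\,X\Big]=E_s[Y(a)\mid X].$$
Subtracting the case $a=b(X)$ from the case $a=d_j(X)$ and taking expectations shows that $E_sZ_{sj}=D_{sj}$.

For each sign, apply Proposition 1 with $\ell=\ell'$ to the audit values of $L\pm Z_{sj}$. These lie in $[0,2L]$, so $\bar T\le2L$, and they satisfy $v\le\widehat\sigma_{sj}^2$. Hence
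$$\Pr\big(\pm(\widehat D_{sj}-D_{sj})>c'_{sj}\big)\le e^{-\ell'}=\frac{\alpha}{4N}.$$
A union bound over the $2N$ choices of $s$, $j$ and the sign gives failure probability at most $\alpha/2$. The inequality $c'_{sj}\le c_{sj}$ holds term by term. □

### A.4 Proof of Corollary 1

*Proof.* The case $j=0$ is trivial. Fix $s$ and $j\ge1$, drop these subscripts, and put $t=\ell_\alpha/(n-1)$. Let $\widehat p$ be the fraction of audit points at which $d_j\ne b$. The score vanishes at all other points, so
$$(n-1)\widehat\sigma^2\le\sum_iZ_i^2\le nL^2\widehat p,\qquad\text{whence}\qquad c\le L\Big(\sqrt{2\widehat p\,t}+\tfrac{14}3t\Big).$$
Next, $\mathbb E\,2^{n\widehat p}=(1+p)^n\le e^{np}$. By Markov's inequality, except with probability $e^{-\ell_\alpha}=\alpha/(8N)$,
$$\widehat p\le\frac{p+\ell_\alpha/n}{\log2}\le\tfrac32(p+t).$$
In that case $c\le L\{\sqrt{3pt}+(\sqrt3+\tfrac{14}{3})t\}\le L(\sqrt{3pt}+7t)$. Together with Theorem 1, the total failure probability is at most $\alpha/8+\alpha/2<\alpha$. □

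### A.5 Proof of Theorem 2

*Proof.* Let $G,U,A$ be independent Bernoulli variables with means $1/2,\ p,\ 1/2$. Set $X=(G,U)$, $b=0$, and $d(X)=U$. Put $h=\delta_n/p$, so that $h\le1/32$. Let $Y(0)=0$. Given $X$, draw $Y(1)\in\{-1,1\}$ independently of $A$ with mean
$$g_\pm(X)=U\big[\pm hG+(2\Gamma/p\mp h)(1-G)\big],$$
and set $Y=Y(A)$. Since $|g_\pm|\le5/32$, both models are well defined. They satisfy the assumptions with $B=1$ and $\kappa=1/2$, and have $p_{01}=p_{11}=p$, $D_{01}=\Gamma$, and $D_{11}=\pm ph=\pm\delta_n$.

The likelihood ratio $d\mathbb P_+/d\mathbb P_-$ of one observation equals $1$ unless $U=A=1$. This event has probability $p/2$ in either population. On it, the second moment of the ratio under $\mathbb P_-$, given $(X,A)$, is
$$\sum_{y=\pm1}\frac{(1+g_+y)^2}{2(1+g_-y)}=1+\frac{(g_+-g_-)^2}{1-g_-^2}\le1+8h^2 .$$
Each observation therefore has second moment at most $1+4ph^2=1+1/(256n)$. The likelihood ratio $R$ of all $2n$ observations satisfies $\mathbb E_-R^2\le e^{1/128}<9/8$. Adjoining the rule's independent random seed does not change $R$.

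Under $\mathbb P_-$, every positive weight violates the subgroup constraint, so $\mathbb P_-(\widehat\lambda>0)\le\alpha\le1/8$. By Cauchy–Schwarz,
$$\mathbb P_+(\widehat\lambda>0)=\mathbb E_-\big[R\,\mathbf 1\{\widehat\lambda>0\}\big]\le\sqrt{\tfrac98\cdot\tfrac18}=\tfrac38 .$$
Under $\mathbb P_+$ we have $W^*=\Gamma$, so the regret is $\Gamma(1-\widehat\lambda)\ge\Gamma\,\mathbf 1\{\widehat\lambda=0\}$. Its expectation is at least $5\Gamma/8$. □

### A.6 Proof of Theorem 3

*Proof.* Averaging the assumed inequalities with weights $\theta$ gives, for all $s$ and $\theta$,
$$D_s(\theta)-2C_s(\theta)\le\underline D_s(\theta)\le D_s(\theta).$$
The right inequality shows that $\widehat\theta$ meets the true subgroup constraints. The left inequality shows that any $\theta$ admissible in the stated maximum is feasible for DiSPU. For such $\theta$,
$$D_0(\widehat\theta)\ge\underline D_0(\widehat\theta)\ge\underline D_0(\theta)\ge D_0(\theta)-2C_0(\theta).$$
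The incumbent $\theta=(1,0,\dots,0)$ is admissible and makes the last expression zero, so $D_0(\widehat\theta)\ge0$. □
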